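# Linear Convergence of OFT-Sinkhorn: Counterexamples, Corrected Theorems and a Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The OFT-Sinkhorn algorithm of Shi et al. (2025) solves entropic flow problems by matrix-vector iterations. Their main theorem asserts global linear convergence at the square of Birkhoff's contraction ratio. We show that this theorem is false as stated. The rate fails on two nodes, and convergence itself fails on a specially tuned four-node instance with a very small virtual flow. We then prove corrected statements for connected graphs that carry a feasible flow positive on every edge. After a change to one update, the algorithm converges globally and linearly for every positive virtual flow. The proof is short, because each step is a weighted average. The unchanged algorithm converges linearly near the solution, and also from its prescribed initialization when the virtual flow is large enough. The rates depend on the instance.

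## 1 Introduction

Entropic Optimal Transport (OT) owes much of its popularity to the Sinkhorn algorithm, which needs only matrix-vector products and converges linearly. Optimal Flow Transport (OFT) carries this approach to general graphs by imposing flow balance at each node (Shi et al., 2025). This raises a question: does the convergence guarantee carry over as well?

Theorem 1 of Shi et al. states that it does, with the classical rate. However, their kernel and marginals change at every step. Their Eq. 41 applies Birkhoff's inequality to two different kernels at once and moves a coordinatewise division through them. Neither step is justified, and we know of no other proof.

In this paper, we show that **the theorem cannot be proved at full strength, because it is false**. The algorithm contains a hidden momentum term, which can slow convergence or prevent it. Without that term, convergence has a very short proof. Our contributions are:

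- We change one update and prove global linear convergence, with an explicit rate, on connected graphs with a positive feasible flow (Theorem 1).
- On the same graphs, we prove that the unchanged algorithm converges linearly near the solution, and from its prescribed initialization for large virtual flow (Theorem 2).
- We refute the claimed rate (Proposition 1) and the unconditional claim of convergence (Proposition 2).

## 2 Related Works and Background

**Entropic Optimal Transport.** Hilbert's projective metric is $d_{\mathcal H}(u,u')=\log\max_{i,j}\frac{u_iu'_j}{u_ju'_i}$. A positive matrix $K$ contracts it with ratio (Birkhoff, 1957)
$$\lambda(K)=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \chi=\max_{i,j,k,l}\frac{K_{ik}K_{jl}}{K_{jk}K_{il}}.$$
Franklin & Lorenz (1989) deduced the rate $\lambda(K)^2$ for Sinkhorn's algorithm. We use $\lambda$ only to state and refute the original claim.

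**Relaxation for Network Flow.** Our modified iteration is a simultaneous relaxation of node potentials. The use of monotonicity and the maximum norm for such methods is due to Bertsekas & El Baz (1987) and Tseng et al. (1990). The closest recent work is Peyré (2026). His flow-Sinkhorn algorithm solves the same kind of quadratic equation at each node, and he uses nonexpansiveness to prove a sublinear rate with good dependence on the regularization. Theorem 1 combines this maximum principle with Doeblin's classical argument for Markov chains. Its rate is linear, but we do not control its dependence on the regularization.

**Momentum and Cycling.** Our local analysis follows that of the heavy-ball method (Polyak, 1964), which is known to cycle on some convex functions (Goujaud et al., 2023). Cycles are also known for BDRS, a different extrapolated scaling method (arXiv:2612.15340). The long-orbit construction in Proposition 2 borrows the idea of the anti-integrable limit (Aubry & Abramovici, 1990).

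## 3 Methodology

### 3.1 Optimal Flow Transport with Entropic Regularization

**Formulation.** We are given $N\ge2$ nodes, costs $D_{ij}\in[0,\infty]$, supplies $s$ summing to zero, a regularization $\epsilon>0$ and a virtual flow $d>0$. Put $A_{ij}=e^{-D_{ij}/\epsilon}$ for $i\ne j$ and $A_{ii}=0$. The edges are the pairs with $A_{ij}>0$. Entropic OFT minimizes $\sum_{\rm edges}P_{ij}(D_{ij}+\epsilon\log P_{ij}-\epsilon)$ subject to $P\mathbf 1-P^\top\mathbf 1=s$ and $P_{ii}=d$. Products, quotients and functions of vectors are coordinatewise.

**Assumption.** The graph is connected when directions are ignored, and some flow $Q$, positive on every edge, satisfies $Q\mathbf 1-Q^\top\mathbf 1=s$.

This holds whenever all costs are finite. Such a flow is necessary for a solution with positive scalings to exist.

**Lemma 1.** *Modulo constant vectors, the function*
$$f(\omega)=\sum_{i,j}A_{ij}e^{\omega_i-\omega_j}-\langle s,\omega\rangle$$
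*has compact sublevel sets, a positive definite Hessian and a unique minimizer $\omega^\ast$. Put $u^\ast=e^{\omega^\ast}$, $v^\ast=1/u^\ast$ and $K^\ast=A+dI$. Then $P^\ast=\mathrm{Diag}(u^\ast)K^\ast\mathrm{Diag}(v^\ast)$ solves entropic OFT.*

The proof is in Appendix A. We write $q^\ast=P^\ast\mathbf 1-d$. An iteration *converges linearly* if $(u^{(l)},v^{(l)},K^{(l)},q^{(l)})$ is within $O(\rho^l)$ of $(tu^\ast,v^\ast/t,K^\ast,q^\ast)$ for some $t>0$ and $\rho<1$. Both Hilbert distances to the solution are then $O(\rho^l)$.

**OFT-Sinkhorn Algorithm.** Start from $v^{(0)}=\mathbf 1$, $K^{(0)}=A+I$ and $q^{(0)}=\max\{\tau,\tau+s\}$, with $\tau>0$ small. The scheme covered by the original theorem (Eq. 34 of Shi et al., which has no truncation of $q$) is
$$u^{(l+1)}=\frac{q^{(l)}+d}{K^{(l)}v^{(l)}},\qquad v^{(l+1)}=\frac{q^{(l)}-s+d}{(K^{(l)})^\top u^{(l+1)}},\tag{1}$$
where, at every index $l\ge1$,
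$$K=A+\mathrm{Diag}\Big(\frac d{uv}\Big),\qquad q=\frac s2+\sqrt{(Kv)(K^\top u)+\frac{s^2}4}-d.\tag{2}$$

**The original claim.** Shi et al. assert that this scheme converges linearly, and that $d_{\mathcal H}(u^{(l)},u^\ast)$ and $d_{\mathcal H}(v^{(l)},v^\ast)$ are $O(\lambda^{2l})$, where $\lambda=\sup_l\lambda(K^{(l)})$.

**The hidden momentum.** We drop the index $l\ge1$ and mark the next iterate by $+$. By (2), $q+d$ and $q-s+d$ are positive with product $(Kv)(K^\top u)$. Hence $q-s+d=K^\top u/u^+$, and
$$u^+(Kv)-\frac{K^\top u}{u^+}=s,\qquad v^+=\frac1{u^+}\cdot\frac{K^\top u}{K^\top u^+}.\tag{3}$$
The last factor extrapolates from the previous step.

Let $P=\mathrm{Diag}(u)K\mathrm{Diag}(v)$ have row sums $R$ and column sums $C$, and put $\alpha=u^+/u$ and $m=1/(uv)$. Then $P_{ii}=d$, and (3) becomes
$$R\alpha-\frac{Cm}{\alpha}=s,\qquad m^+=\frac{P^\top\alpha}{C},\qquad P^+_{ij}=P_{ij}\frac{\alpha_im_j}{\alpha_jm_j^+}\quad(i\ne j).\tag{4}$$

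### 3.2 OFT-Sinkhorn without Momentum

Replace the second update in (1) by $v^{(l+1)}=1/u^{(l+1)}$. For $l\ge1$, this just changes $u^{(l+1)}$ to $u^{(l)}$ in its denominator.

Let $W$ be $P^\ast+P^{\ast\top}$ with each row normalized to sum to one. Let $h$ be the diameter of the undirected graph, so $h=1$ when all costs are finite. Put
$$\Delta=d_{\mathcal H}(u^{(1)},u^\ast),\qquad \theta=e^{-h\Delta}\sum_j\min_i\,(W^h)_{ij}.$$

**Theorem 1.** *Under the Assumption, the modified iteration converges linearly for every $d>0$ and every positive $u^{(1)}$. Moreover $0<\theta\le1$ and, for $l\ge1$,*
$$d_{\mathcal H}(u^{(l)},u^\ast)=d_{\mathcal H}(v^{(l)},v^\ast)\le(e^\Delta-1)(1-\theta)^{\lfloor (l-1)/h\rfloor}.$$

The proof, in Appendix B, shows that each entry of $u^+/u^\ast$ is a weighted average of the entries of $u/u^\ast$.

### 3.3 OFT-Sinkhorn with Momentum

**Theorem 2.** *Under the Assumption, the unchanged scheme (1)–(2) has the following properties.*

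*(a) For every $d>0$, it converges linearly once an iterate with $l\ge1$ is close enough to $(u^\ast,v^\ast)$, up to the scaling $(tu,v/t)$.*

*(b) There is $d_0=d_0(A,s,\tau)$ such that, for every $d\ge d_0$, it converges linearly from the prescribed initialization.*

The proof is in Appendix C. The off-diagonal part of $P^\ast$ does not depend on $d$. Part (b) therefore recovers convergence on every instance satisfying the Assumption, by a choice of parameter alone.

## 4 Counterexamples

Both examples have finite costs and use the unchanged scheme with its prescribed initialization. The proofs are in Appendices D and E.

**Proposition 1 (the rate fails).** *Let $N=2$, $A_{12}=A_{21}=\frac12$, $0<\tau<\frac12$, $d=\frac32-\tau$ and $s=(t,-t)$. For all sufficiently small $t>0$, the distances $d_{\mathcal H}(u^{(l)},u^\ast)$ and $d_{\mathcal H}(v^{(l)},v^\ast)$ are not both $O(\lambda^{2l})$.*

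**Proposition 2 (convergence fails).** *For every sufficiently small $\tau>0$, there are a four-node instance and a value $d>0$ such that $\lambda<1$, yet $K^{(l)}$ does not converge and $u^{(l)}$ does not converge in Hilbert's metric.*

The second instance is specially tuned. It depends on $\tau$, its costs are asymmetric, and $d$ and two of its supplies are smaller than $\tau$. We make no claim that such behavior is typical.

## 5 Conclusion and Future Work

The convergence theorem for OFT-Sinkhorn is false as stated. Under the Assumption, linear convergence is restored by removing the momentum or by taking the virtual flow large. We have not determined whether the unchanged scheme converges for almost all data, or whenever $\tau$ is small relative to the data.

## References

- S. Aubry and G. Abramovici. Chaotic trajectories in the standard map: the concept of anti-integrability. *Physica D* 43, 1990.
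- D. P. Bertsekas and D. El Baz. Distributed asynchronous relaxation methods for convex network flow problems. *SIAM J. Control Optim.* 25, 1987.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.
- J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114, 1989.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
- L. Shi, Y. Li, K. Zeng, Y. Tu and J. Yan. Optimal Flow Transport and its entropic regularization: a GPU-friendly matrix iterative algorithm for flow balance satisfaction. *ICLR*, 2025.
- P. Tseng, D. P. Bertsekas and J. N. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.* 28, 1990.
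- A. Tychonoff. Ein Fixpunktsatz. *Math. Ann.* 111, 1935.
- *When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport.* arXiv:2612.15340, 2026.

## A Proof of Lemma 1

With $t_{ij}=\omega_i-\omega_j$, we have $f=\sum_{\rm edges}(A_{ij}e^{t_{ij}}-Q_{ij}t_{ij})$. Each summand has positive second derivative and tends to $+\infty$ as $|t_{ij}|\to\infty$. By connectivity, the $t_{ij}$ determine $\omega$ modulo constants. This proves the statements about $f$.

The equation $\nabla f(\omega^\ast)=0$ reads $P^\ast\mathbf 1-P^{\ast\top}\mathbf 1=s$. On edges, $D_{ij}+\epsilon\log P^\ast_{ij}=\epsilon(\omega^\ast_i-\omega^\ast_j)$. These are the Lagrange conditions of the convex problem. ∎

Substituting $(u^\ast,v^\ast)$ in (2) gives $(K^\ast,q^\ast)$, and (2) is smooth. In the convergence proofs it therefore suffices to treat $u$ and $v$.

## B Proof of Theorem 1

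For $l\ge1$ we have $v=1/u$ and $K=K^\ast$, and the first equation of (3) still holds. With $w=u/u^\ast$, it reads
$$\sum_j\Big(P^\ast_{ij}\frac{w_i^+}{w_j}-P^\ast_{ji}\frac{w_j}{w_i^+}\Big)=s_i=\sum_j(P^\ast_{ij}-P^\ast_{ji}),$$
that is,
$$\sum_j\Big(\frac{P^\ast_{ij}}{w_j}+\frac{P^\ast_{ji}}{w_i^+}\Big)(w_i^+-w_j)=0.\tag{5}$$
So $w_i^+$ is a weighted average of the $w_j$, and the intervals $[\min w^{(l)},\max w^{(l)}]$ are nested. Call the first one $[a,b]$, so that $b/a=e^\Delta$.

The weights in (5) lie between $(P^\ast_{ij}+P^\ast_{ji})/b$ and $(P^\ast_{ij}+P^\ast_{ji})/a$. Thus each step multiplies $w$ by a stochastic matrix that is entrywise at least $e^{-\Delta}W$. Since $W$ has positive diagonal, $W^h$ is positive.

In a product of $h$ steps, every row therefore dominates the same positive vector, of total mass $\theta$. This common part cancels in differences of entries, so $h$ steps multiply $\max w-\min w$ by at most $1-\theta$. Hence $w$ converges geometrically to a positive constant vector. The stated bound follows from $d_{\mathcal H}(u,u^\ast)\le(\max w-\min w)/a$. ∎

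## C Proof of Theorem 2

### C.1 Local Convergence

Use the coordinates $x=\log(u/u^\ast)$ and $\mu=\log m$, so that $P_{ij}=P^\ast_{ij}e^{x_i-x_j-\mu_j}$ for $i\ne j$. The step commutes with adding a constant to $x$, and we work modulo such constants.

Let $R^\ast,C^\ast$ be the diagonal matrices of row and column sums of $P^\ast$. Put $M=R^\ast+C^\ast$ and $S=P^\ast+P^{\ast\top}$. The linearization of (4) at zero is
$$Mx^+=Sx+P^\ast\mu,\qquad C^\ast\mu^+=P^{\ast\top}(x^+-x).\tag{6}$$

First, $1$ is not an eigenvalue on the quotient. Suppose $x^+=x+t\mathbf 1$ and $\mu^+=\mu$. The second equation gives $\mu=t\mathbf 1$. Summing the first gives $2t=t$. So $\mu=0$ and $(M-S)x=0$, and $x$ is constant by connectivity.

Now let $\zeta\ne0,1$ be an eigenvalue of (6), with eigenvector $(x,\mu)$. Eliminating $\mu$ shows that $x\ne0$ and
$$\zeta^2Mx=\zeta Sx+(\zeta-1)Bx,\qquad B=P^\ast(C^\ast)^{-1}P^{\ast\top}.$$
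Normalize $\bar x^\top Mx=1$, and set $\sigma=\bar x^\top Sx$ and $\beta=\bar x^\top Bx$. Then
$$\zeta^2-(\sigma+\beta)\zeta+\beta=0.$$

By Cauchy–Schwarz, $0\le\beta\le\bar x^\top R^\ast x<1$. Also $1\pm\sigma=\sum P^\ast_{ij}|x_i\pm x_j|^2$ and $P^\ast_{ii}>0$, so $-1<\sigma\le1$. If $\sigma=1$, then $\zeta=\beta$. Otherwise the quadratic is positive at $\pm1$ and its roots have product in $[0,1)$, so $|\zeta|<1$.

The Jacobian on the quotient thus has spectral radius below one, and the step is a local contraction in a suitable norm. The increment $x^+-x$ is a smooth function on the quotient that vanishes at zero. It therefore decays geometrically too, which proves (a). ∎

### C.2 Large Virtual Flow

All implied constants in this subsection are independent of $d$. Put
$$\omega=-\log v,\quad \mu=\log m,\quad a=\log\alpha,\quad \eta=a-\mu/2,\quad \eta'=\mu^+-a.$$
Then $P_{ij}=A_{ij}e^{\omega_i-\omega_j-\mu_i}$ for $i\ne j$, and (4) gives
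$$Re^\eta-Ce^{-\eta}=se^{-\mu/2},\qquad e^{\eta'_j}=1+\sum_{i\ne j}\frac{P_{ij}}{C_j}(e^{a_i-a_j}-1),\tag{7}$$
$$\mu^+=\mu/2+\eta+\eta',\qquad \omega^+=\omega+2\eta+\eta'.\tag{8}$$
Since $R,C\ge d$, the mean value theorem gives $|\eta|\le|R-C-se^{-\mu/2}|/(2d)$ coordinatewise.

**Initial phase.** At $l=1$ we have $\omega=O(1)$ and $\mu=-\log d+O(1)$. By (7), $\eta,\eta'=O(1)$. So for some constant $b\ge1$, the bounds
$$\|\omega^{(l)}\|_\infty\le b+1,\qquad\|\mu^{(l)}+2^{1-l}\log d\|_\infty\le b$$
hold at $l=2$, the first with $b$ in place of $b+1$.

Whenever they hold with $l\ge2$, the off-diagonal entries of $P$ are $O(\sqrt d)$ and $se^{-\mu/2}=O(d^{1/4})$. Then (7) gives $\eta,\eta'=O(d^{-1/2})$. For large $d$, induction with (8) preserves the bounds up to $l=\lceil\log_2d\rceil$. At that time
$$V:=f(\omega)-\min f+\|\mu\|^2\le V_0,$$
where the norm is Euclidean and $V_0$ is independent of $d$.

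**Descent.** The set $\{V\le V_0\}$ is compact modulo constants in $\omega$. On it, with $g=\nabla f(\omega)$,
$$R,C=d+O(1),\qquad R-C-se^{-\mu/2}=g+O(\|\mu\|).$$
So $\eta=O(1/d)$, and the mean value theorem improves this to $(2d+O(1))\eta=-g+O(\|\mu\|)$. Also $\eta'=O(\|a\|/d)$. By (8),
$$\omega^+-\omega=-\frac gd+O\Big(\frac{\|\mu\|}d+\frac{\|g\|}{d^2}\Big),\qquad\mu^+=\frac\mu2+O\Big(\frac{\|\mu\|+\|g\|}d\Big).$$
Taylor's formula now yields, for large $d$,
$$V^+-V\le-\frac{\|g\|^2}d-\frac34\|\mu\|^2+O\Big(\frac{\|g\|\|\mu\|+\|\mu\|^2}d+\frac{\|g\|^2}{d^2}\Big)\le-\frac12\Big(\frac{\|g\|^2}d+\|\mu\|^2\Big).$$
The last step uses $\|g\|\|\mu\|/d\le d^{-1/2}(\|g\|^2/d+\|\mu\|^2)$.

By Lemma 1, $f-\min f$ is comparable to $\|g\|^2$ on this set. Hence $V^+\le(1-c/d)V$ for a constant $c>0$. So $g$, $\mu$ and $\omega^+-\omega$ decay geometrically, which proves (b). ∎

## D Proof of Proposition 1

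Let $e_l=(x,\mu)$ be the error in the quotient of Appendix C.1, and put $\gamma=\frac{1-\tau}{2-\tau}\in(\frac13,\frac12)$.

At $t=0$ we have $u^{(1)}=v^{(1)}=\mathbf 1$, so $e_1=0$. The Jacobian (6) has the eigenvalue $\frac12$ on constant $\mu$. On pairs of multiples of $(1,-1)$ it acts as
$$\begin{pmatrix}\gamma&\gamma/2\\ \gamma^2-\gamma&\gamma^2/2\end{pmatrix}.$$
This matrix has trace $\gamma+\gamma^2/2$ and determinant $\gamma^2/2$. Its eigenvalues are therefore non-real, of modulus $\gamma/\sqrt2$. In a suitable norm, the Jacobian multiplies every length by a factor in $[\gamma/\sqrt2,\frac12]$.

The solution depends smoothly on $t$, by Lemma 1 and the implicit function theorem. So $e_1\to0$ as $t\to0$, and for small $t$,
$$\tfrac23\gamma\,\|e_l\|\le\|e_{l+1}\|\le\tfrac23\|e_l\|\qquad(l\ge1).\tag{9}$$
For $t>0$, direct computation gives $u_2^{(1)}v_2^{(1)}=\frac{9+6t}{9+2t}\ne1$, so $e_1\ne0$.

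We have $\lambda(K^{(0)})=\frac13$ and $\lambda(K^\ast)=\gamma$. By (9), $\lambda\to\gamma$ as $t\to0$. Hence $\rho:=\lambda^2<\frac23\gamma$ for small $t$.

Suppose both Hilbert distances are $O(\rho^l)$. In this paragraph, equalities hold up to $O(\rho^l)$. The vectors $m$ and $\alpha$ are then constant, and $R-C=s/m$. Summing the first equation of (4) gives $\alpha=m/\alpha$. That equation then reads $s=\alpha(R-C)=s/\alpha$. Since $s\ne0$, we get $\alpha=m=1$.

Thus $\|e_l\|=O(\rho^l)$, which contradicts (9). ∎

## E Proof of Proposition 2

As $\epsilon\to0$, the iteration approaches a piecewise linear map. We construct a bounded oscillating orbit of that map which survives small errors, and then obtain an exact orbit.

### E.1 The Limit Map

Write $[t]=e^{t/\epsilon}$, and $\asymp$ for equality up to bounded factors. Set
$$\tau=[-8],\qquad d=[-H'],\qquad (s_1,s_2,s_3)=([-H-\kappa],[-H],1),\qquad s_4=-s_1-s_2-s_3,$$
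$$D_{12}=H+\kappa-8-\xi,\qquad D_{23}=H-12-\xi',\qquad D_{34}=1.$$
All other off-diagonal costs equal $H''$. The constants and the parameters $\xi,\xi'$ are chosen below. Define the state
$$Z=(x,y,z,n_1,\dots,n_4)=\epsilon\log(P_{12}/s_1,\ P_{23}/s_2,\ P_{34},\ m_1,\dots,m_4).$$
It determines $(u,v)$ up to scaling. One step is therefore a map $\Psi(Z)$, jointly continuous in $(Z,\xi,\xi')$.

Fix $\kappa$ and a bounded box for $(Z,\xi,\xi')$. Choose $H$, then $H'$, then $H''$ sufficiently large. The other off-diagonal entries of $P$ are then negligible against $d$, and $d$ is negligible against $P_{12},P_{23},P_{34}$.

By (4), the larger of $R_i\alpha_i$ and $C_im_i/\alpha_i$ is $\asymp\max\{|s_i|,\sqrt{R_iC_im_i}\}$. The square root matters only at node 2. With $F=\frac12\max\{0,x+y+n_2-\kappa\}$, we obtain
$$\alpha\asymp([-x],[F-y],[-z],[z+n_4]),\qquad m^+\asymp(\alpha_1,\alpha_1,\alpha_2,\alpha_3).$$
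The last equation of (4) gives $\Psi=\Psi_0+O(\epsilon)$ uniformly on the box, where
$$\Psi_0(Z)=(x+y+n_2-F,\ y+z+n_3,\ 0,\ -x,\ -x,\ F-y,\ -z).$$
The initialization gives $u^{(1)}\asymp(\tau,\tau,1,\tau)$ and $v^{(1)}\asymp(1,1,\tau,[1])$. Hence
$$Z_1=(\xi,\xi'-4,0,8,8,8,7)+O(\epsilon).$$

### E.2 Flights and Collisions

Ignore the errors for now. With $\phi_{l+1}=F(Z_l)$, $\phi_1=0$ and $x_0=y_0=-8$, the recursion is
$$\begin{aligned}\phi_{l+1}&=\tfrac12\max\{0,\,x_l-x_{l-1}+y_l-\kappa\},\\ x_{l+1}&=x_l-x_{l-1}+y_l-\phi_{l+1},\\ y_{l+1}&=y_l-y_{l-1}+\phi_l.\end{aligned}\tag{10}$$

A *flight* is a solution with $\phi=0$. Put $X=(x_l,x_{l+1})$ and $Y=(y_l,y_{l+1})$, and define
$$G(a,b)=(b,b-a),\qquad\Gamma(a,b)=(2a-4b,\,4a-2b).$$
Then $G^3=-I$ and $\Gamma$ is invertible. One flight step maps $(X,Y)$ to $(GX+(0,y_{l+1}),GY)$. Six steps map it to $(X+\Gamma Y,Y)$.

A *collision* at $T$ consists of two consecutive positive values $\Phi=(\phi_T,\phi_{T+1})=(p,p')$. Extend the incoming and outgoing flights to index $T$, and call their pairs $(\bar X,\bar Y)$ and $(X,Y)$. By (10),
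$$\bar X=\kappa\mathbf 1+E\Phi,\qquad X=\kappa\mathbf 1+\Phi,\qquad Y=\bar Y+(-p',p),\tag{11}$$
where $E\Phi=(2p,\,p+2p')$.

Let $k$ be a large integer and $\kappa=168k$. We prescribe collisions at $T_1,T_2,\dots$, where $T_0=1$ and $T_{n+1}=T_n+6k_n+t_n$. Flight $n$ starts from $(X_n,Y_n)$ at index $T_n$, and we aim for $Y_n\approx Y_n^\circ$. The last three columns below follow from (11) and the six-step formula when $Y_n=Y_n^\circ$ for all $n$. In them, $T=T_{n+1}$.

| $n$ | $k_n$ | $t_n$ | $Y_n^\circ$ | $G^{t_n}Y_n^\circ$ | $\Phi_{n+1}$ | $(x_{T-6},x_{T-5})-\kappa\mathbf 1$ | $(x_{T+6},x_{T+7})-\kappa\mathbf 1$ |
|---|---|---|---|---|---|---|---|
| even | $14k$ (but $k_0=7k$) | 3 | $(-4,4)$ | $(4,-4)$ | $(11,4)$ | $(-2,-5)$ | $(-17,-10)$ |
| odd | $12k$ | 2 | $(0,7)$ | $(7,0)$ | $(4,11)$ | $(-6,-2)$ | $(-20,-13)$ |

Impose the prescribed branch of the maximum at every time, so that the recursion is affine. The arrival of flight $n$ is described by
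$$\kappa\mathbf 1+E\Phi_{n+1}=G^{t_n}(X_n+k_n\Gamma Y_n)+L_nY_n,$$
where the matrix $L_n$ depends only on $t_n$. For $n\ge1$, the table gives $G^{t_n}(\kappa\mathbf 1+k_n\Gamma Y_n^\circ)=\kappa\mathbf 1$. Hence
$$k_nG^{t_n}\Gamma(Y_n-Y_n^\circ)=E\Phi_{n+1}-G^{t_n}\Phi_n-L_nY_n.\tag{12}$$
For $n=0$ we have $X_0=(\xi,\xi+4+\xi')$ and $Y_0=Y_0^\circ+\xi'\mathbf 1$. Hence
$$\xi\mathbf 1+14k\xi'(-1,1)=L_0Y_0-E\Phi_1-(0,4+\xi').\tag{13}$$

### E.3 An Orbit for Every Small Error Sequence

Add an error $e_0\in[-\delta,\delta]^7$ to the initial state, and an error $e_l\in[-\delta,\delta]^7$ to step $l$. Each of (11)–(13) gains a linear function of finitely many errors. Flights have bounded length, so we may choose $\delta=\delta(k)$ such that the effect on any one flight and its collisions is at most $1/k$.

Use (11) to express $\Phi_{n+1}$ through $Y_n$ and $Y_{n+1}$. Then (12) and the difference of the two coordinates of (13) take the form
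$$(\xi',Y_1,Y_2,\dots)=(0,Y_1^\circ,Y_2^\circ,\dots)+k^{-1}\mathcal A_e(\xi',Y_1,Y_2,\dots).$$
Here $\mathcal A_e$ is an affine map on bounded sequences, whose linear part and constant term are bounded independently of $k$ and $e$.

For large $k$ this is a contraction, and its solution is within $O(1/k)$ of the tabulated values. The remaining coordinate of (13) gives $\xi=O(1)$. Since (11)–(13) determine each flight from the previous one, this solution is the forward orbit with parameters $(\xi,\xi')$. Each coordinate is continuous in $e$ for the product topology, being a uniform limit of Picard iterates that involve finitely many errors.

We check that the imposed branches are the true ones. At collisions, $\phi$ is close to $4$ or $11$, hence positive. At all other times it suffices to show $x_l\le\kappa-1$.

Within a flight, $x_l$ is affine along each residue class modulo 6, up to $O(1/k)$. So only the first six and last six times need checking.

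- Next to a collision at $T$, both $(x_{T-4},\dots,x_{T-1})$ and $(x_{T+2},\dots,x_{T+5})$ equal $(0,-\kappa,-\kappa,0)+O(1)$.
- The values at $T-6$, $T-5$, $T+6$ and $T+7$ are within $O(1/k)$ of the table, where they are at most $\kappa-2$.
- The first six values of flight 0 are $O(1)$.

Fix $k$ large enough for all of this. Every error sequence $e$ now yields parameters and a perturbed orbit $Z_l(e)$ of $\Psi_0$, lying in a box independent of $e$ and $l$.

### E.4 An Exact Orbit

Choose $H,H',H''$ for this box. Take any $\epsilon$ so small that both $O(\epsilon)$ errors in Appendix E.1 are at most $\delta$. This covers every sufficiently small $\tau=e^{-8/\epsilon}$.

Map $e$ to the sequence consisting of the actual initialization error at the parameters $(\xi(e),\xi'(e))$, followed by the differences $\Psi(Z_l(e))-\Psi_0(Z_l(e))$. This is a continuous self-map of $\prod_{l\ge0}[-\delta,\delta]^7$. By the Schauder–Tychonoff theorem, every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point (Tychonoff, 1935). At such a fixed point, $(Z_l)$ is an exact orbit of OFT-Sinkhorn from its prescribed initialization.

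Along this orbit, $|z_l|\le\delta$, while $x_l$ is infinitely often above $\kappa$ and infinitely often below $-\kappa/2$. Since $K^{(l+1)}_{22}\asymp d\,[-x_l]$, the kernels do not converge. Since $\alpha_1/\alpha_3\asymp[z_l-x_l]$ does not tend to $1$, the vectors $u^{(l)}$ do not converge in Hilbert's metric. Finally, the entries of all the $K^{(l)}$ lie in a compact subset of $(0,\infty)$, so $\lambda<1$. ∎
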